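# A Short Proof of the Flatness Condition for Temporal Difference-Like Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning (RL) algorithms with linear function approximation solve a projected Bellman equation. Hutter, Yang-Zhao and Majeed characterized when such *natural algorithms* identify the true value function: every non-zero linear combination of the features must have flat extrema. We give a short, self-contained proof. Its main step uses only the fact that an affine subspace of $\mathbb R^n$ is closed, and the environment that defeats the algorithm is an explicit mixture of two distributions. The argument covers every finite rank projection and every $\lambda\in[0,1)$. The original statement leaves its quantifiers implicit. We supply them, prove both directions, and give counter-examples to stronger readings.

## 1 Introduction

A basic question in RL is whether a method finds the true value function when its features can represent that function. On-policy $TD(\lambda)$ does so [TVR97]. Gradient methods such as GTD2 also converge off-policy, provided that the linear system they solve is non-singular [SMP+09].

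Counter-examples show that representability alone is not enough. Baird [Bai95] and Tsitsiklis and Van Roy [TVR96] gave examples of divergence. Amortila, Jiang and Xie gave a two-state problem in which off-policy data do not determine the value function [AJX20]. Perdomo et al. showed that singularity of the least-squares TD system defeats a whole class of linear estimators [PKBK22]. Hutter, Yang-Zhao and Majeed asked which *features* allow such non-uniqueness to be avoided [HYM19] (see also the earlier thesis [YZ18]). Their Theorem 5.1 answers the question in terms of flat extrema.

We prove that theorem in the following form. The terms are defined in Sections 2 and 3.

**Theorem 5.1 (informal).** *Every non-zero error in the span of the features can be ruled out by a natural algorithm, in all environments and at all discount factors, if and only if every non-zero linear combination of the features is flat. If one combination is not flat, every natural algorithm fails at all discount factors close enough to one. If all are flat, then at each discount factor some natural algorithm converges in every representable environment.*

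The only earlier proof that we know is the one in [HYM19], which treats the direction from non-flatness to failure. It truncates a rescaled value function and redistributes the removed mass by inverting a Gram matrix. It then bounds the correction as the discount factor tends to one, repeats this at the minimum, and combines the two constructions. The existence of a matching transition kernel is asserted.

We keep their idea of changing a function near its extrema in a way that the projection cannot detect. Our perturbation is chosen once, independently of the discount factor, and handles both extrema together. This removes the matrix inversion and the asymptotic estimates, along with the boundedness of the test functions that those estimates use. We also construct the kernel and prove the converse.

Sections 2 and 3 fix the setting. Section 4 explains the choice of quantifiers, Section 5 states the results, and Section 6 contains the entire proof of the main theorem. Two complementary results are proved in Appendix A.

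## 2 Background and Notation

### 2.1 Environments

The state space $\mathcal S$ is a measurable space with a finite reference measure, which we call volume. Examples are a compact subset of $\mathbb R^d$ with Lebesgue measure and a finite set with counting measure. All functions are measurable. We fix a probability distribution $\mu$ with a density on $\mathcal S$ and write $\langle f,g\rangle_\mu=\int fg\,d\mu$.

Under a fixed policy, an *environment* is a Markov kernel $P$ together with a bounded reward function $R$. For $\gamma\in[0,1)$, its value function $V^*$ is the unique bounded solution of $V^*=R+\gamma PV^*$. Remark 6.1 covers the restriction to kernels with densities.

### 2.2 Linear Function Approximation

The features $\Phi=\{\phi_1,\dots,\phi_k\}$ are bounded and linearly independent, and $\phi=(\phi_1,\dots,\phi_k)^\top$. An environment is *representable* if $V^*\in\operatorname{span}(\Phi)$.

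**Definition 2.1 (Flatness).** Let $0\not\equiv\varphi\in\operatorname{span}(\Phi)$, with $M=\sup\varphi$ and $m=\inf\varphi$. It has a *flat maximum* if $\mu\{\varphi=M\}>0$, and a *flat minimum* if $\mu\{\varphi=m\}>0$. We call $\varphi$ *flat* if it has a flat maximum with $M>0$ or a flat minimum with $m<0$.

The signs reflect the proof in [HYM19], which uses non-flatness only at a positive maximum and at a negative minimum. A non-zero function whose extrema are both flat is flat in our sense. If $\operatorname{span}(\Phi)$ contains the constants, then all its non-zero members are flat exactly when they all have both extrema flat. To see this, add a large positive or negative constant.

### 2.3 The $TD(\lambda)$ Operator

For $\lambda\in[0,1)$, the operator of [TVR97] is $\mathcal T^{(\lambda)}V=R^{(\lambda)}+\gamma P^{(\lambda)}V$, where

$$R^{(\lambda)}=(I-\lambda\gamma P)^{-1}R,\qquad P^{(\lambda)}=(1-\lambda)\sum_{j\ge0}(\lambda\gamma)^jP^{j+1}.$$

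Summing the geometric series on bounded functions gives

$$I-\gamma P^{(\lambda)}=(I-\lambda\gamma P)^{-1}(I-\gamma P).\tag{1}$$

In particular $\mathcal T^{(\lambda)}V^*=V^*$. The operator $\gamma P^{(\lambda)}$ preserves order and multiplies constants by the weighted discount factor

$$G=\frac{(1-\lambda)\gamma}{1-\lambda\gamma}\in[0,1).$$

We will use the identity $1-\gamma=(1-\lambda\gamma)(1-G)$.

## 3 Projected Equation Methods

A *natural algorithm* is specified by finitely many test functions $\Psi=\{\psi_1,\dots,\psi_n\}\subset L^1(\mu)$. We write $f\perp\Psi$ if $\langle\psi_i,f\rangle_\mu=0$ for all $i$. The algorithm seeks $V=\phi^\top w$ with

$$\mathcal T^{(\lambda)}V-V\perp\Psi.\tag{2}$$

If $\Pi$ projects onto $\operatorname{span}(\Phi)$ orthogonally to $\Psi\subset L^2(\mu)$, this is the equation $V=\Pi\mathcal T^{(\lambda)}V$. In coordinates it reads $(A-\gamma B)w=b$, where

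$$A_{ij}=\langle\psi_i,\phi_j\rangle_\mu,\qquad B_{ij}=\langle\psi_i,P^{(\lambda)}\phi_j\rangle_\mu,\qquad b_i=\langle\psi_i,R^{(\lambda)}\rangle_\mu.$$

As in the Bellman template of [HYM19, Section 6], $n$ may differ from $k$, and $\mu$ and $\Psi$ stay fixed while the environment varies.

**Definition 3.1 (Ambiguity and Convergence).** Fix $\gamma$ and $\lambda$. We call $\Psi$ *ambiguous along* $\varphi$ if two representable environments have the same $A,B,b$ and their value functions differ by $\varphi$. We say that $\Psi$ *converges* if $V^*$ is the only solution of (2) in every representable environment.

The following reformulation is essentially [HYM19, Lemma A.1]. We include its proof.

**Proposition 3.2.** *$\Psi$ is ambiguous along $\varphi\in\operatorname{span}(\Phi)$ if and only if some kernel $P$ satisfies*

$$(I-\gamma P^{(\lambda)})\varphi\perp\Psi.\tag{3}$$

*It converges if and only if it is ambiguous along no non-zero $\varphi$.*

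*Proof.* In a representable environment $V^*$ solves (2), so $V^*+\varphi$ solves (2) exactly when (3) holds. Hence the second claim follows from the first. Under ambiguity both value functions solve the same system, which gives (3). Conversely, given (3), the environments $(P,0)$ and $(P,(I-\gamma P)\varphi)$ have value functions $0$ and $\varphi$. They share $A$ and $B$, and both have $b=0$ by (1). ∎

## 4 Counter-Examples to Stronger Readings

The statement in [HYM19] does not say how algorithms, environments and discount factors are quantified. Two examples constrain the choice.

**Example 1 (Flatness does not make every algorithm converge).** Let $0<G<1$, and let $\mu$ and every $P(s,\cdot)$ be uniform on $[0,1]$. Take a single feature $\varphi$, equal to $G$ on the left half and to $2-G$ on the right half. Both extrema are flat. Yet $\gamma P^{(\lambda)}\varphi\equiv G$, so (3) holds when the test function is the normalized indicator of the left half. This adapts the two-state examples of [TVR96, AJX20]. The positive direction can therefore only assert that a *suitable* natural algorithm succeeds.

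**Example 2 (Non-flatness does not make every environment bad).** If $\mu$ is stationary for $P$, then Jensen's inequality gives $\|Pf\|_\mu\le\|f\|_\mu$. Hence, as in [TVR97],

$$\langle\varphi,(I-\gamma P^{(\lambda)})\varphi\rangle_\mu\ge(1-G)\|\varphi\|_\mu^2 .$$

With $\Psi=\Phi$, equation (2) then has a unique solution for any features that are independent in $L^2(\mu)$. The same is true for every $P$ when $\gamma=0$. The negative direction must therefore restrict the discount factor and allow kernels that do not preserve $\mu$. The proof in [HYM19] does both, although $\mu$ is called the stationary distribution there.

## 5 Main Results

We say that $\Psi$ *resolves* $\varphi$ if there are no $\gamma,\lambda\in[0,1)$ at which it is ambiguous along $\varphi$.

**Theorem 5.1 (Flatness Condition).** *Every non-zero $\varphi\in\operatorname{span}(\Phi)$ is resolved by some natural algorithm if and only if every such $\varphi$ is flat. More precisely:*

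*(a) If $\varphi$ is not flat, then for every $\Psi$ there is $G_0<1$ such that $\Psi$ is ambiguous along $\varphi$, and so does not converge, for all $\gamma,\lambda$ with $G>G_0$.*

*(b) If $\varphi$ is flat, then some $\Psi$ resolves $\varphi$.*

*(c) If every non-zero $\varphi$ is flat, then for each $G_1\in[0,1)$ a single $\Psi$ converges for all $\gamma,\lambda$ with $G\le G_1$.*

The theorem confirms the sign convention of Definition 2.1. On $[0,1]$ with uniform $\mu$, the feature $\min(2s,1)$ can be resolved although its minimum is not flat. The feature $\max(2s-1,0)$ cannot be resolved although its minimum is flat.

For many common feature constructions, one algorithm serves all discount factors.

**Corollary 5.2 (Piecewise Features).** *Let $\mathcal S$ be divided into finitely many measurable pieces. Suppose that the features are constant on each piece, or that volume is Lebesgue measure and they are polynomial on each piece. Then some $\Psi$ converges for all $\gamma,\lambda$ if and only if every non-zero $\varphi\in\operatorname{span}(\Phi)$ is flat.*

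For general features, the cut-off $G_1$ in (c) cannot be removed.

**Proposition 5.3 (Sharpness).** *There are two features whose non-zero linear combinations all have both extrema flat, but for which every $\Psi$ fails to converge once $G$ is close enough to $1$.*

## 6 Theorem 5.1 Proof

The idea for (a) is to find a function $v\perp\Psi$ such that subtracting a small multiple of $v$ pulls the non-flat extrema of $\varphi$ inwards. The room gained absorbs the discounting. A random jump to the top or the bottom of $\varphi$ then satisfies (3).

### 6.1 Proof of (a)

Replacing $\varphi$ by $-\varphi$ if necessary, assume $M>0$. Since $\varphi$ is not flat, $\mu\{\varphi=M\}=0$, and so $m<M$. Put $c=1$ if $\mu\{\varphi=m\}=0$. Otherwise put $c=0$, and note that then $m\ge0$.

**Step 1: an undetectable perturbation.** We find a bounded function $v$ and $0<\varepsilon<(M-m)/2$ such that

$$v\perp\Psi,\qquad v=1\text{ on }\{\varphi>M-\varepsilon\},\qquad v=-c\text{ on }\{\varphi<m+\varepsilon\}.\tag{4}$$

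For $0<\delta<(M-m)/2$, let

$$v_\delta=\mathbf 1_{\{\varphi>M-\delta\}}-c\,\mathbf 1_{\{\varphi<m+\delta\}},\qquad x_\delta=\big(\langle\psi_i,v_\delta\rangle_\mu\big)_{i=1}^n\in\mathbb R^n.$$

As $\delta\to0$ we have $v_\delta\to0$ $\mu$-almost everywhere, so $x_\delta\to0$ by dominated convergence. The affine hull of the vectors $x_\delta$ is an affine subspace of $\mathbb R^n$. It is therefore closed and contains $0$. Thus $\sum_ja_jx_{\delta_j}=0$ for finitely many real numbers $a_j$ with $\sum_ja_j=1$. Take $v=\sum_ja_jv_{\delta_j}$ and $\varepsilon=\min_j\delta_j$.

**Step 2: comparing two ranges.** Put $t=\varepsilon/(1+\|v\|_\infty)$ and $G_0=1-t/\|\varphi\|_\infty$. Suppose $G>G_0$, and define

$$f=\varphi-tv,\qquad h=\gamma(\varphi-\lambda tv).$$

Where $\varphi>M-\varepsilon$ we have $f=\varphi-t\le M-t$. Elsewhere $f\le M-\varepsilon+t\|v\|_\infty=M-t$. The same argument at the bottom gives

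$$m+ct\le f\le M-t.$$

The function $h$ reaches both of these bounds. Indeed,

$$\begin{aligned}\gamma(M-\lambda t)-(M-t)&=(1-\lambda\gamma)\big(t-(1-G)M\big),\\ (m+ct)-\gamma(m+\lambda ct)&=(1-\lambda\gamma)\big(ct+(1-G)m\big).\end{aligned}$$

The first quantity is positive. By (4), the set $H=\{h\ge M-t\}$ therefore contains all states where $\varphi$ is close enough to $M$. If $c=1$, the second quantity is positive, and $L=\{h\le m+ct\}$ contains all states where $\varphi$ is close enough to $m$. If $c=0$, it is non-negative, and $L$ contains the non-empty set $\{\varphi=m\}$.

**Step 3: the kernel.** Choose any probability distributions $\nu_H$ on $H$ and $\nu_L$ on $L$, and let $h_H$ and $h_L$ be the means of $h$ under them. By Step 2, $h_L\le f\le h_H$. Also $h_L<h_H$, because $2t<M-m$. Hence

$$P(s,\cdot)=p(s)\,\nu_H+(1-p(s))\,\nu_L,\qquad p(s)=\frac{f(s)-h_L}{h_H-h_L},$$

defines a Markov kernel with $Ph=f$. This equation rearranges to $(I-\gamma P)\varphi=t(I-\lambda\gamma P)v$. By (1),

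$$(I-\gamma P^{(\lambda)})\varphi=tv\perp\Psi,$$

which is (3). ∎

### 6.2 Proof of (b) and (c)

If $\psi\ge0$ and $\int\psi\,d\mu=1$, then every kernel satisfies

$$\langle\psi,(I-\gamma P^{(\lambda)})\varphi\rangle_\mu\ge\langle\psi,\varphi\rangle_\mu-G\sup\varphi.\tag{5}$$

For (b), after a change of sign if necessary, $\varphi=M>0$ on a set $E$ with $\mu(E)>0$. With $\psi=\mathbf 1_E/\mu(E)$, the right side of (5) is $(1-G)M>0$. So every $\Psi$ containing $\psi$ resolves $\varphi$.

For (c), the same $\psi$ satisfies $\langle\psi,\varphi\rangle_\mu>G_1\sup\varphi$, and $\sup\varphi>0$. Both strict inequalities persist on a neighbourhood of $\varphi$ in $\operatorname{span}(\Phi)$. By (5), $\psi$ rules out (3) on that neighbourhood and its negative whenever $G\le G_1$. Finitely many such sets cover the compact unit sphere of $\operatorname{span}(\Phi)$. Let $\Psi$ consist of their test functions. ∎

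Testing on an extremal region is suggested in [HYM19, Section 5.1], and is related to the representative states of [TVR96].

### 6.3 Remarks on the Kernel

**Remark 6.1 (Transition Densities).** If $H$ and $L$ have positive volume, take $\nu_H$ and $\nu_L$ uniform. Then $P$ has a bounded density, so Theorem 5.1 also holds for environments with densities. By Step 2, it suffices that $\{\varphi>M-\delta\}$ and $\{\varphi<m+\delta\}$ have positive volume for all $\delta>0$.

This is true for finite state spaces, and for continuous features when non-empty open sets have positive volume. For arbitrary features it is true if we first discard the states where $\phi$ lies outside its essential range. These states form a set of volume zero, which no density can detect.

We do not require densities to be at most one, as the notation of [HYM19] would suggest. On $[0,1]$ that would leave only the uniform kernel, to which Example 2 applies.

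**Remark 6.2 (The Case $\lambda>0$).** The proof of [HYM19, Theorem 7.1] asserts that every function $g$ with values in $[m,M]$ satisfies $Gg=\gamma P^{(\lambda)}\varphi$ for some $P$. This can fail when $\beta=\lambda\gamma>0$. The equation is equivalent to $g=P((1-\beta)\varphi+\beta g)$. For $\varphi(s)=s$ and $g(s)=-s$ on $[-1,1]$, its right side is bounded by $|1-2\beta|<1$, so there is no solution. The explicit kernel in Step 3 avoids this assertion.

## 7 Conclusion

The flatness condition follows from two observations. Finitely many test functions always miss some perturbation that pulls non-flat extrema inwards, and such a perturbation yields an ambiguous environment. A test function supported on a flat positive maximum $M$ always detects a residual of at least $(1-G)M$. As in [HYM19], convergence here means that the projected equation identifies the true value function. The stability of a particular iteration for solving that equation is a separate question.

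## A Omitted Proofs

### Corollary 5.2 Proof

Necessity is Theorem 5.1(a). For sufficiency, let $\Psi$ consist of the normalized indicators of the pieces of positive $\mu$-measure. Up to sign, each non-zero $\varphi$ equals $M>0$ on a set of positive measure, and this set meets some piece in positive measure. A polynomial that is constant on a set of positive Lebesgue measure is constant. So in either case $\varphi=M$ on that whole piece, and the proof of (b) shows that $\Psi$ resolves $\varphi$. ∎

### Proposition 5.3 Proof

Let $\mu$ be uniform on $[-1,1]$, and let $I_j=(2^{-j-1},2^{-j}]$ for $j\ge0$. Put $\theta_0=0$ and $\theta_j=1/j$ for $j\ge1$. Define $\phi=(\cos\theta_j,\sin\theta_j)^\top$ on $I_j$, and extend $\phi$ to an odd function. The non-zero feature vectors form a compact symmetric set that spans $\mathbb R^2$, and each is taken on an interval. Hence every non-zero linear combination has a flat maximum and a flat minimum.

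Let $\Psi$ have $n$ elements. Some non-trivial linear combination $v$ of the $n+1$ functions $\mathbf 1_{I_j}-\mathbf 1_{-I_j}$, $1\le j\le n+1$, satisfies $v\perp\Psi$. Scale it so that one coefficient, say the $j$th, equals $1$, and put $\varphi=(\cos\theta_j,\sin\theta_j)\,\phi$.

Then $\varphi=v=\pm1$ on $\pm I_j$. The angles lie in $[0,1]$ and $\theta_j$ is isolated among them, so $|\varphi|\le1-\varepsilon$ elsewhere for some $\varepsilon\in(0,1)$. Thus (4) holds with $c=1$. For $c=1$, Steps 2 and 3 use only (4). They show that $\Psi$ is ambiguous along $\varphi$ for all $G$ close enough to $1$. ∎

## References

[AJX20] P. Amortila, N. Jiang, and T. Xie. A Variant of the Wang-Foster-Kakade Lower Bound for the Discounted Setting. arXiv:2011.01075, 2020.

[Bai95] L. Baird. Residual Algorithms: Reinforcement Learning with Function Approximation. *Proceedings of ICML*, pages 30–37, 1995.

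[HYM19] M. Hutter, S. Yang-Zhao, and S. J. Majeed. Conditions on Features for Temporal Difference-Like Methods to Converge. *Proceedings of IJCAI*, pages 2570–2577, 2019. Numbering follows arXiv:1905.11702.

[PKBK22] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A Complete Characterization of Linear Estimators for Offline Policy Evaluation. arXiv:2203.04236, 2022.

[SMP+09] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári, and E. Wiewiora. Fast Gradient-Descent Methods for Temporal-Difference Learning with Linear Function Approximation. *Proceedings of ICML*, pages 993–1000, 2009.

[TVR96] J. Tsitsiklis and B. Van Roy. Feature-Based Methods for Large Scale Dynamic Programming. *Machine Learning*, 22:59–94, 1996.

[TVR97] J. Tsitsiklis and B. Van Roy. An Analysis of Temporal-Difference Learning with Function Approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

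[YZ18] S. Yang-Zhao. *Sufficient Conditions for Divergence in Projected Bellman Equation Methods*. Honours thesis, Australian National University, 2018.

**Attribution of Step 1.** Passing from approximate to exact satisfaction of finitely many linear constraints is a classical device. See H. Yamabe, On an Extension of the Helly's Theorem, *Osaka Mathematical Journal*, 2(1):15–17, 1950. For related arguments on moment constraints, see J. M. Borwein and A. S. Lewis, Partially Finite Convex Programming, Parts I and II, *Mathematical Programming*, 57, 1992. No result of these papers is assumed above.
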